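\documentclass[a4paper]{llncs}

\usepackage{amsfonts,amsmath,amssymb}
\allowdisplaybreaks

\newcommand{\K}{\mathcal{K}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kw}[1]{\ \textbf{#1}\ }
\newcommand{\tru}{\mathit{true}}
\newcommand{\fal}{\mathit{false}}

\begin{document}
\mainmatter

\title{Choice before Parallelism: Completeness and First-Order Preconditions for Non-Deterministic Abstract State Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The complete logic of St\"ark and Nanchen for single steps of deterministic Abstract State Machines (ASMs) rests on the fact that first-order postconditions have first-order weakest preconditions. We determine, in three settings, which non-deterministic parallel ASMs keep this property when postconditions may use auxiliary static symbols. They are exactly those that have the same successor states as a rule which first chooses a fixed number of elements and then runs deterministically. This holds over the countable models of a first-order theory without finite models, over any class of finite states with arithmetic, and over any class of metafinite states with arithmetic on the primary part and a fixed, static o-minimal expansion of the real field as secondary part. In the first setting, if the theory is recursively enumerable, these are also exactly the rules whose one-step logic has a complete proof system under the standard semantics.
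\end{abstract}

\section{Introduction}

Abstract State Machines (ASMs) describe a computation by a rule that transforms first-order structures~\cite{BS03}. Two constructs account for much of their use in high-level design. The \textbf{forall} rule starts unboundedly many branches in one step, and the \textbf{choose} rule leaves a decision open. Since the verification of a machine is usually reduced to statements about a single step, one would like a complete logic for such statements in the presence of both constructs.

For rules without \textbf{choose} and without recursion, St\"ark and Nanchen~\cite{SN01} gave such a logic. It is complete because it is a definitional extension of first-order logic: the weakest precondition $[r]\varphi$ of a first-order formula $\varphi$ is again first-order. They also observed that their treatment of consistency breaks down for non-deterministic rules. Ferrarotti, Schewe, Tec and Wang~\cite{FSTW16} solved this problem of expression by quantifying over update sets in metafinite states. Their completeness theorem cannot, however, be read as a statement about finite derivations and the standard semantics. The sentences ``the primary part has at least $m$ elements'' have no common metafinite model, although any finitely many of them do. In~\cite{FSTW17} the same authors obtain completeness under Henkin semantics, where the variables need not range over all update sets. This leaves open how much non-determinism a complete logic can tolerate if it is to speak about the actual successors of a state.

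One form of non-determinism is harmless. Call a rule \emph{choice-first} if it chooses a tuple of fixed length and then executes a parallel rule without further choices. Quantification over its successors is just quantification over that tuple. At the other extreme, a rule in which every branch tosses its own coin provides monadic second-order quantification. Most rules lie in between. Their branches choose separately, but conflicting updates discard some combinations of choices, and the remaining ones can be correlated in complicated ways.

In this work we show that nothing in between has first-order preconditions, unless it is equivalent to a choice-first rule. Throughout, specifications may use auxiliary static symbols, and equivalence means having the same successor states.
\begin{enumerate}
\item Over the countable models of a recursively enumerable theory without finite models, the one-step logic of a rule has a complete proof system iff it is compact, iff the rule has first-order preconditions, iff the rule is equivalent to a choice-first rule (Theorem~\ref{thm:countable}).
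\item Over any class of finite states with order and arithmetic, a transition system has first-order preconditions iff it is defined by a choice-first rule of the same signature (Theorem~\ref{thm:finite}). Over an arbitrary class of finite states, first-order preconditions can be obtained by adding static relations iff the number of successors is polynomially bounded (Theorem~\ref{thm:poly}).
\item The characterisation by choice-first rules extends to metafinite states with arithmetic on the primary part and a fixed, static o-minimal expansion of the real field as secondary part. Here bridge functions may be updated and real numbers may be chosen (Theorem~\ref{thm:real}).
\end{enumerate}
In the second and third result the transition system is arbitrary and need not be given by a rule. On these states first-order logic itself has in general no complete proof system, so reduction to first-order logic is the part of the St\"ark--Nanchen theorem that one can ask for.

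The closest earlier result is due to Benedikt, Griffin and Libkin~\cite{BGL98}. They show that a deterministic database transaction has first-order preconditions under all extensions of the signature iff its result is first-order definable. There the definition of the result can be read off from preconditions. With many successors, one first has to find names that tell them apart. On infinite structures the theorems of Chang, Makkai and Reyes~\cite{Cha64,Mak64,Rey70} provide such names, and our first result combines their method with an argument in the style of Lindstr\"om~\cite{Lin69}. Shelah~\cite{She73} and Doron and Shelah~\cite{DS05} classify quantifiers over families of relations up to interpretability. Their families are closed under all permutations of the universe, whereas ours depend on the state.

The main work lies in the finite case, where the definability theorems just mentioned fail. We show that quantification over successors can be used to compress successors to short strings. If there were superpolynomially many successors, a single formula could then search for cliques of every fixed size, against Rossman's lower bound for constant-depth circuits~\cite{Ros08}. If there are polynomially many, the same compression yields the names. The compression uses ideas from $\varepsilon$-nets and sample compression~\cite{HW87,FW95}. No unproved assumption from complexity theory is needed.

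We proceed as follows. Section~\ref{sec:prelim} recalls states and rules, and Section~\ref{sec:cf} introduces choice-first ASMs. Section~\ref{sec:logic} defines the one-step logic. Completeness over countable states is the subject of Section~\ref{sec:compl}. Section~\ref{sec:numbered} treats steps that change only the finite part of a state, and Section~\ref{sec:real} adds real-valued updates. Section~\ref{sec:concl} lists the cases that remain open.

\section{Preliminaries}\label{sec:prelim}

A \emph{signature} $\Upsilon$ is a finite set of static function and relation symbols and dynamic function symbols. A \emph{state} is a $\Upsilon$-structure. We assume static constants $\tru$ and $\fal$ with distinct values. An \emph{update} is a triple $(f,\bar a,b)$ with $f$ dynamic. A set $\Delta$ of updates is \emph{consistent} if it gives at most one value $b$ to each location $(f,\bar a)$. In that case $S+\Delta$ is the state obtained from $S$ by performing the updates.

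We use the rules of~\cite{BS03,FSTW16}, with first-order $\Upsilon$-formulae as guards. In a state $S$ and under a variable assignment $\zeta$, a rule $r$ yields a set $\Delta(r,S,\zeta)$ of update sets.
\begin{itemize}
\item $f(\bar t):=s$ yields only $\{(f,\bar a,b)\}$, where $\bar a,b$ are the values of $\bar t,s$.
\item \textbf{if} $\varphi$ \textbf{then} $r$ yields the update sets of $r$ if $\varphi$ holds, and only $\emptyset$ otherwise.
\item \textbf{forall} $x$ \textbf{with} $\varphi$ \textbf{do} $r$ yields all unions $\bigcup_a\Delta_a$, where $a$ runs over the elements satisfying $\varphi$ and $\Delta_a\in\Delta(r,S,\zeta[x\mapsto a])$.
\item \textbf{choose} $x$ \textbf{with} $\varphi$ \textbf{do} $r$ yields the members of $\Delta(r,S,\zeta[x\mapsto a])$ for all $a$ satisfying $\varphi$.
\item \textbf{par} $r_1\ r_2$ yields the unions of an update set of $r_1$ with one of $r_2$.
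\item \textbf{seq} $r_1\ r_2$ yields the inconsistent update sets of $r_1$, and each consistent one $\Delta_1$ overwritten by a member of $\Delta(r_2,S+\Delta_1,\zeta)$.
\end{itemize}
We allow tuples of variables in \textbf{forall} and \textbf{choose}. As in~\cite{BS03,SN01}, a \textbf{forall} rule may have infinitely many branches in an infinite state. For closed rules we omit $\zeta$.

A \emph{metafinite state}~\cite{GG98} has two sorts: a finite \emph{primary part}, which contains $\tru$ and $\fal$, and a \emph{secondary part}. The only symbols that connect them are \emph{bridge functions}, which map primary tuples to secondary elements. We regard a finite state as consisting of a primary part only. An expansion of the ordered field of reals is \emph{o-minimal} if all subsets of $\R$ definable in it with parameters are finite unions of points and intervals~\cite{vdD98}. The field itself is an example.

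\begin{definition}\label{def:numbered}
A class of finite or metafinite states is \emph{numbered} if the primary part of each state carries a static linear order, which identifies it with $\{0,\dots,n-1\}$, and static relations for addition and multiplication on this set. In the metafinite case we also require that all states have the same secondary part, an o-minimal expansion $\mathfrak R$ of the real field whose symbols are all static.
\end{definition}

\section{Choice-First ASMs}\label{sec:cf}

Let $\K$ be a class of states. A \emph{transition system} $\delta$ over $\K$ assigns to each $S\in\K$ a set $\delta(S)$ of \emph{successors}, which are states with the same base set and the same static part as $S$. We make no further assumption on $\delta$. A closed rule $r$ \emph{defines} the transition system
\[\delta_r(S)=\{S+\Delta\mid \Delta\in\Delta(r,S)\text{ is consistent}\}.\]
Two rules are \emph{equivalent} over $\K$ if they define the same transition system.

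\begin{definition}
A closed rule is \emph{choice-first} if it has the form \textbf{choose} $\bar p$ \textbf{with} $\gamma$ \textbf{do} $r_0$, where $r_0$ contains no \textbf{choose}.
\end{definition}

The ASM for Kruskal's algorithm in~\cite{FSTW16} chooses an edge and one of its ends, and so can be written in this form. The following examples show that neither the syntax of a rule nor the number of its successors decides whether it is equivalent to a choice-first rule.

\begin{example}\label{ex:coins}
Let $\mathit{Bool}(b)$ stand for $b=\tru\vee b=\fal$, and consider
\[\textbf{forall}\ x\kw{with}\varphi(x)\kw{do}\textbf{choose}\ b\kw{with}\mathit{Bool}(b)\kw{do}f(x):=b.\]
If $\varphi$ always holds, a countably infinite state has uncountably many successors and a state of size $n$ has $2^n$. A choice-first rule gives countably many and polynomially many, respectively. If the states are numbered and $\varphi(x)$ says $x<\lfloor\log_2 n\rfloor$, the rule is equivalent to one that chooses a single element and copies its bits into $f$.
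\end{example}

\begin{example}\label{ex:parity}
On numbered finite states with a Boolean function $g$, run $f(0):=g(0)$ in parallel with
\begin{align*}
&\textbf{forall}\ x,y\kw{with}y=x+1\kw{do}\textbf{choose}\ b\kw{with}\mathit{Bool}(b)\kw{do}\\
&\qquad\textbf{par}\ \ f(x):=b\quad f(y):=b\oplus g(y).
\end{align*}
Exactly one update set is consistent, and it stores the prefix parities of $g$ in $f$. Parity is not first-order definable~\cite{FSS84}. By Lemmas~\ref{lem:basic} and~\ref{lem:translate} below, this rule is not equivalent to a choice-first rule, although every state has just one successor.
\end{example}

\section{The One-Step Logic}\label{sec:logic}

We fix countably many \emph{auxiliary} relation and function symbols of each arity. They are static and do not occur in rules. They serve, for instance, to record old values in a postcondition. Over metafinite states we admit auxiliary symbols on the primary part and auxiliary bridge functions. A formula may contain auxiliary symbols unless we call it a $\Upsilon$-formula. Validity, consequence and equivalence \emph{over $\K$} refer to all expansions of states in $\K$ by auxiliary symbols.

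It is convenient to quantify over slightly more general objects than successors. Let $\Xi$ be a finite list of auxiliary symbols. A \emph{family} $F$ over $\K$ assigns to each $S\in\K$ a set $F(S)$ of interpretations of $\Xi$ in $S$. The logic $\Lg(F)$ extends first-order logic by the formation rule
\[\exists X{\in}F\,(\varphi),\]
which binds a copy $X$ of $\Xi$. This formula holds in an expansion of $S$ iff $\varphi$ holds for some interpretation of $X$ from $F(S)$. We identify functions with their graphs. By tagging tuples with $\tru$ and $\fal$, we code a list of relations on one sort as a single relation whenever this is convenient.

For a transition system $\delta$, let $F_\delta(S)$ consist of the lists of dynamic functions of the successors of $S$. For first-order $\varphi$, let $\varphi^X$ be the result of replacing each dynamic symbol by its copy in $X$, and put
\[\langle\delta\rangle\varphi\equiv\exists X{\in}F_\delta\,(\varphi^X),\qquad [\delta]\varphi\equiv\neg\langle\delta\rangle\neg\varphi .\]
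For $\delta=\delta_r$ we write $\langle r\rangle$ and $[r]$, and call $\Lg(r)=\Lg(F_{\delta_r})$ the \emph{one-step logic} of $r$. Its quantifier corresponds to quantification over the consistent update sets of $r$ in~\cite{FSTW16}. Weak consistency of $r$ is expressed by $\langle r\rangle(\tru=\tru)$.

\begin{definition}
A transition system $\delta$ has \emph{first-order preconditions} if, for every first-order $\varphi$, the formula $[\delta]\varphi$ is equivalent over $\K$ to a first-order formula.

A family $F$ is \emph{eliminable} if every formula of $\Lg(F)$ is equivalent over $\K$ to a first-order formula. It is \emph{parametric} if there are a first-order $\Upsilon$-formula $\gamma(\bar p)$ and a list $\theta$ of first-order $\Upsilon$-formulae such that, for all $S\in\K$,
\[F(S)=\{\theta_{\bar p}\mid S\models\gamma(\bar p)\}.\]
Here $\theta_{\bar p}$ is the list of relations that $\theta$ defines in $S$ with parameters $\bar p$.
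\end{definition}

By induction on formulae, $F$ is eliminable as soon as $\exists X{\in}F\,(\varphi)$ has a first-order equivalent for each first-order $\varphi$. We may assume that an equivalent has no new auxiliary symbols or free variables, since these can be given fixed definable values.

\begin{lemma}\label{lem:basic}
Let $F$ be a family over $\K$.
\begin{description}
\item[(a)] If $F$ is parametric, then it is eliminable.
\item[(b)] Let $F$ be eliminable. If there are finitely many lists of first-order $\Upsilon$-formulae such that every member of every $F(S)$ is defined with parameters by one of them, then $F$ is parametric.
\item[(c)] If $F$ is eliminable, then so are its $\Lg(F)$-definable subfamilies and their images under first-order definable maps.
\end{description}
\end{lemma}

\begin{proof}
For (a), let $\varphi[\theta_{\bar p}/X]$ be obtained by unnesting the terms in $\varphi$ and replacing the symbols of $X$ by their definitions. For first-order $\varphi$ the following is valid:
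\begin{equation}\tag{\textbf{CF}}
\exists X{\in}F\,(\varphi)\ \leftrightarrow\ \exists\bar p\,\bigl(\gamma(\bar p)\wedge\varphi[\theta_{\bar p}/X]\bigr).
\end{equation}
For (b), merge the lists into one list $\theta$, using further parameters with values $\tru$ and $\fal$ to select among them. Take for $\gamma(\bar p)$ a first-order equivalent of $\exists X{\in}F\,(X=\theta_{\bar p})$. For (c), if the subfamily is defined by $\alpha$ and the map by $\eta$, then a quantifier over the image is expressed by $\exists X{\in}F\,(\alpha(X)\wedge\varphi(\eta(X)))$.\qed
\end{proof}

\begin{lemma}\label{lem:translate}
A transition system $\delta$ has first-order preconditions iff $F_\delta$ is eliminable. It is defined by a choice-first rule iff $F_\delta$ is parametric.
\end{lemma}

\begin{proof}
Eliminability gives first-order preconditions by definition. Conversely, let $\varphi$ be first-order. Replace each dynamic symbol $f$ in it by a new auxiliary symbol $f^\circ$, and then replace the symbols of $X$ by the dynamic symbols. Call the result $\varphi^\circ$. Substituting $f$ for $f^\circ$ in a first-order equivalent of $\langle\delta\rangle\varphi^\circ$ gives an equivalent of $\exists X{\in}F_\delta\,(\varphi)$.

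A rule without \textbf{choose} has exactly one update set, which is first-order definable from the values of its free variables~\cite{SN01}. So are its consistency and the resulting state. Hence choice-first rules have parametric families. Conversely, let $\gamma$ and $\theta=(\theta_f)_f$ parametrise $F_\delta$. Choose $\bar p$ with $\gamma$, and run in parallel for all dynamic $f$ the rules
\[\textbf{forall}\ \bar x,y\kw{with}\theta_f(\bar x,y,\bar p)\kw{do}f(\bar x):=y.\]
This choice-first rule defines $\delta$.\qed
\end{proof}

\begin{remark}\label{rem:description}
For a bridge function $f$, the variable $y$ in the last rule ranges over the secondary part, which the syntax of~\cite{FSTW16} does not provide for. But $y$ is uniquely determined by $\bar x$ and $\bar p$. It serves only as a definite description, and the update set remains finite.
\end{remark}

\begin{remark}
Auxiliary symbols are needed for our results. Take the unrestricted rule $r$ of Example~\ref{ex:coins} on countably infinite states with no symbols other than $f$, $\tru$ and $\fal$. For a $\Upsilon$-sentence $\varphi$, the truth value of $[r]\varphi$ does not depend on the state at all.
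\end{remark}

\section{Completeness}\label{sec:compl}

In this section states have one sort. We fix a first-order $\Upsilon$-theory $T$ that contains $\tru\ne\fal$ and has no finite models, and we let $\K$ be the class of its countable models. A structure is \emph{recursively saturated} if it realises every finitely satisfiable recursive set of formulae with finitely many free variables and parameters. We use three standard facts for finite signatures~\cite{BSch76}.
\begin{description}
\item[R1] Every consistent theory has a countable recursively saturated model.
\item[R2] In such a model, any two tuples of the same type are related by an automorphism.
\item[R3] Such a model satisfies an existential second-order sentence if it satisfies all first-order consequences of that sentence.
\end{description}

\subsection{Parameters}

If $F$ is an eliminable family of relations, then membership in it is first-order. We write $\mu(R)$ for a first-order equivalent of $\exists X{\in}F\,(X=R)$.

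\begin{lemma}\label{lem:countably}
If $F$ is eliminable over $\K$, then $F(S)$ is countable for every $S\in\K$.
\end{lemma}

\begin{proof}
Suppose that $F(S)$ is uncountable, and identify the base set of $S$ with $\mathbb N$. Write $\mu(R)$ in Skolem form $\exists\bar g\,\forall\bar y\,\beta$ with $\beta$ quantifier-free. A \emph{solution} is an interpretation of $R$ and $\bar g$ in $S$ that satisfies $\forall\bar y\,\beta$. A \emph{condition} fixes finitely many truth values of $R$ and finitely many values of $\bar g$. It is \emph{large} if uncountably many relations $R$ occur in the solutions that extend it. The empty condition is large.

There are only countably many conditions. So a large condition has a large extension that is defined on any finitely many given arguments and fixes all values needed to evaluate any finitely many given instances of $\beta$. These instances are then true. A large condition also has two large extensions that disagree on $R$. Otherwise, at each tuple one truth value would be taken by only countably many of the relations in question, and all but countably many of them would be equal.

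Hence there are conditions $q_t$, indexed by binary strings $t$, such that:
\begin{description}
\item[(i)] $q_{t'}$ extends $q_t$ whenever $t'$ extends $t$;
\item[(ii)] $q_{t0}$ and $q_{t1}$ disagree on $R$;
\item[(iii)] $q_t$ is defined on all tuples of numbers below $|t|$, and makes $\beta(\bar y)$ true for all such tuples $\bar y$.
\end{description}
Code strings by numbers. Expand $S$ to a structure $\mathfrak N$ by $<$, $+$, $\times$ and finitely many relations that record the conditions $q_t$. Let $\varphi(X)$ be the first-order statement
\begin{quote}
there is an $m$ for which there are arbitrarily long strings $t$ such that $t$ ends in $1$, $t$ has at most $m$ ones, and the $R$-part of $q_t$ agrees with $X$.
\end{quote}
By (i) and (ii), the strings whose conditions agree with a given $X$ form a chain. At most $m$ of them end in $1$ and have at most $m$ ones. So $\exists X{\in}F\,(\varphi)$ is false in $\mathfrak N$.

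Let $\mathfrak M$ be a countable proper elementary extension of $\mathfrak N$. Its $\Upsilon$-reduct $M$ lies in $\K$. Choose a cofinal sequence $k_0<k_1<\cdots$ in $\mathfrak M$. For $j\in\mathbb N$ let $t_j$ be the string of $\mathfrak M$ that has length $k_j+1$ and ones exactly at $k_0,\dots,k_j$. Properties (i) and (iii) are first-order and hold in $\mathfrak M$. Thus the union of the $q_{t_j}$ is a total interpretation of $R$ and $\bar g$ in $M$ that satisfies $\forall\bar y\,\beta$. Its $R$-part $X$ satisfies $\mu$ and so belongs to $F(M)$. It satisfies $\varphi$ with any non-standard $m$. Therefore $\exists X{\in}F\,(\varphi)$ is true in $\mathfrak M$, and has no first-order equivalent.\qed
\end{proof}

The step from countably many members to parameters is the countable form of the Chang--Makkai theorem, due to Reyes~\cite{Rey70}. We include a short proof.

\begin{lemma}\label{lem:reyes}
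Every eliminable family over $\K$ is parametric.
\end{lemma}

\begin{proof}
Suppose that $F$ is eliminable but not parametric. By Lemma~\ref{lem:basic}(b) and compactness, $T$ is consistent with $\mu(R)$ and all sentences $\neg\exists\bar p\,(R=\theta_{\bar p})$, where $\theta$ is a $\Upsilon$-formula. Let $(S,X)$ be a countable recursively saturated model of this theory.

Fix a tuple $\bar c$. Since $X$ is not definable over $\bar c$, no finite set of $\Upsilon$-formulae over $\bar c$ distinguishes all tuples in $X$ from all tuples outside $X$. By recursive saturation there are $\bar a\in X$ and $\bar b\notin X$ with the same $\Upsilon$-type over $\bar c$. By \textbf{R2}, some automorphism of $S$ fixes $\bar c$ and moves $X$. Thus the stabiliser of $X$ is a closed, nowhere dense subgroup of the Polish group $\mathrm{Aut}(S)$. By Baire's theorem it has uncountable index. All images of $X$ satisfy $\mu$, so $F(S)$ is uncountable, contrary to Lemma~\ref{lem:countably}.\qed
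\end{proof}

\subsection{Proof Systems}

By a \emph{proof system} we mean a recursively enumerable set of finite derivations, each deriving a sentence from finitely many premises. It is \emph{sound and complete} over $\K$ if $\Phi\vdash\chi$ holds exactly when the sentence $\chi$ is a consequence over $\K$ of the set of sentences $\Phi$. We first show that a single precondition that is not first-order excludes such a system.

\begin{lemma}\label{lem:eso}
For every closed rule $r$ and first-order $\varphi$, the formula $\langle r\rangle\varphi$ is equivalent to an existential second-order formula.
\end{lemma}

\begin{proof}
Represent an update set by a relation $U$. We show by induction that $U\in\Delta(r,S,\zeta)$ is existential second-order; this amounts to reading the axioms for update sets of~\cite{FSTW16} under the standard semantics. Update, conditional and choice rules are immediate. For \textbf{par} quantify the two update sets, and for \textbf{seq} also the dynamic functions of the intermediate state. For \textbf{forall} quantify a relation with one more argument, which lists the update sets of the branches. Then move the inner second-order quantifiers past $\forall x$ by giving them $x$ as a further argument. Finally, consistency of $U$ and the truth of $\varphi$ in $S+U$ are first-order in $U$.\qed
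\end{proof}

\begin{lemma}\label{lem:hard}
Let $\chi$ be an existential second-order sentence that has no first-order equivalent over $\K$. Then $\chi$ is a consequence over $\K$ of some set of first-order sentences, but of no finite subset of it. Moreover, the set of first-order sentences $\psi$ for which $\psi\to\chi$ is valid over $\K$ is $\Pi^0_2$-hard.
\end{lemma}

\begin{proof}
Let $\sigma$ consist of $\Upsilon$ and the auxiliary symbols free in $\chi$. The set $\Gamma$ of first-order $\sigma$-sentences that follow logically from $\chi$ is recursively enumerable.

Take a new constant $0$, a unary function $s$ and binary functions $\pi$ and $h$. Write $\underline e$ for the numeral $s^e(0)$ and $\pi(\bar y)$ for $\pi(y_1,\pi(y_2,\dots,\pi(y_k,0)\dots))$. List effectively all recursively enumerable sets $\{\alpha_{e,j}(x,\bar y)\mid j\in\mathbb N\}$ of $\sigma$-formulae, where the length of $\bar y$ depends on $e$. Let $\Theta$ consist of the sentences
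\[\forall\bar y\,\Bigl(\exists x\bigwedge_{j\le i}\alpha_{e,j}(x,\bar y)\ \to\ \bigwedge_{j\le i}\alpha_{e,j}\bigl(h(\underline e,\pi(\bar y)),\bar y\bigr)\Bigr)\qquad(e,i\in\mathbb N).\]
The $\sigma$-reduct of a model of $\Theta$ is recursively saturated. Every infinite $\sigma$-structure has an expansion with distinct numerals that satisfies a given finite part of $\Theta$: make $\pi$ injective, and let $h$ return a witness for the longest satisfiable conjunction mentioned in that part.

Let $\tau_0,\tau_1,\dots$ enumerate $\Gamma\cup\Theta$ effectively. By \textbf{R3} these sentences together imply $\chi$ over $\K$. No finite part of $\Gamma$ implies $\chi$ over $\K$, for its conjunction would be equivalent to $\chi$. So for every $m$, some expansion of a state in $\K$ has distinct numerals and satisfies $\tau_0,\dots,\tau_{m-1}$ and $\neg\chi$. This proves the first claim.

Let $W_e$ be the $e$-th recursively enumerable set and $P$ a new unary predicate. Consider the theory which says that the numerals are distinct and contains $P(\underline e)\to\tau_i$ whenever $|W_e|>i$. It is recursively enumerable, has a finite signature and has only infinite models. By the theorem of Craig and Vaught~\cite{CV58}, the models of such a theory are exactly the reducts of the models of a single first-order sentence $\psi$.

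If $W_e$ is infinite, then $\psi\wedge P(\underline e)$ implies all $\tau_i$, and hence implies $\chi$ over $\K$. If $|W_e|=m$, take the expansion found above and let $P$ hold of $\underline e$ only. It expands further to a model of $\psi\wedge P(\underline e)\wedge\neg\chi$. The set of $e$ with $W_e$ infinite is $\Pi^0_2$-complete, which proves the second claim.\qed
\end{proof}

\begin{theorem}\label{thm:countable}
Let $\K$ be the class of countable models of a theory $T$ without finite models, and let $r$ be a closed rule. The following are equivalent over $\K$.
\begin{description}
\item[(a)] The rule $r$ is equivalent to a choice-first rule.
\item[(b)] The rule $r$ has first-order preconditions.
\end{description}
If $T$ is recursively enumerable, they are also equivalent to each of the following.
\begin{description}
\item[(c)] The logic $\Lg(r)$ has a sound and complete proof system.
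\item[(d)] The valid sentences $\psi\to\langle r\rangle\varphi$ with $\psi,\varphi$ first-order are recursively enumerable.
\item[(e)] The logic $\Lg(r)$ is compact.
\end{description}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:basic}, \ref{lem:translate} and~\ref{lem:reyes} show that (a) and (b) are equivalent. Assume (a). Take a complete first-order calculus and the axioms $T$, and add the rule that either side of an instance of \textbf{CF} may replace the other inside a sentence. This system is sound. Working from the innermost quantifier outwards, every sentence is interderivable with a first-order sentence. So (c) follows from the completeness of first-order logic and the L\"owenheim--Skolem theorem.

Clearly (c) implies (d) and (e). If (b) fails, some $\langle r\rangle\varphi$ has no first-order equivalent. Replacing free variables by auxiliary constants, we may take it to be a sentence. Then Lemmas~\ref{lem:eso} and~\ref{lem:hard} refute both (d) and (e).\qed
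\end{proof}

\begin{remark}
For recursively enumerable $T$, Lemma~\ref{lem:eso} shows that the valid sentences $\psi\to[r]\varphi$ are recursively enumerable for every rule. Thus invariants can always be proved, and the obstacle lies in asserting that a suitable step exists. Countability is used in \textbf{R3} and in Lemma~\ref{lem:countably}. When uncountable structures are admitted, there are compact logics with non-trivial second-order quantifiers, such as quantifiers over the cofinal branches of a tree~\cite{MS93}. We claim nothing about completeness in that setting.
\end{remark}

\section{Numbered States}\label{sec:numbered}

Let now $\K$ be a numbered class of finite or metafinite states. We write $n$ for the size of the primary part, so $n\ge2$. Logarithms are to base~$2$.

\subsection{Formulae and Circuits}

Numbers below $n^c$ are represented by $c$-tuples. Their sums, products and binary digits are first-order definable~\cite{Sch05}. We need two further known facts. Both hold for every fixed $e$ and in the presence of arbitrary other symbols.
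\begin{description}
\item[A1] First-order logic can count the tuples in a definable relation on the primary part up to $(\log n)^e$~\cite{DLM07,Sch05}.
\item[A2] If a function computable in logarithmic space is applied to a definable string of length at most $(\log n)^e$, then the bits of the result are definable.
\end{description}
Fact \textbf{A2} is Nepomnja\v s\v ci\u\i's argument~\cite{Nep70}. A configuration has $O(\log\log n)$ bits, so one element stores $\sqrt{\log n}$ configurations. A constant number of nested rounds of guessing intermediate configurations then covers the whole computation. We also use that integer division, and conversion from residues modulo small primes to binary notation, are computable in logarithmic space~\cite{CDL01}.

The next lemma is the collapse argument of Benedikt and Libkin~\cite{BL00}, adapted to two sorts. It is not needed for finite states. A \emph{real atom} is a formula $\alpha(\bar t)$, where $\alpha$ is any formula of $\mathfrak R$ and each $t_i$ is a real variable or a bridge function applied to primary terms. A formula is \emph{restricted} if it is built from real atoms and atomic formulae of the primary part by connectives and primary quantifiers.

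\begin{lemma}\label{lem:collapse}
Every first-order formula is equivalent over $\K$ to a restricted one. Further, let $\psi(z,\bar v)$ be first-order, with $z$ real and $\bar v$ primary. Then there are finitely many first-order definable real-valued functions $g_j(\bar x)$ of primary tuples such that, whenever $\{z\mid\psi(z,\bar v)\}$ is finite, each of its elements is a value of some $g_j$.
\end{lemma}

\begin{proof}
By induction it suffices to treat $\exists z\,\psi$ with $z$ real and $\psi$ restricted. Let $\bar x$ list all primary variables of $\psi$, free or bound, and let $\alpha(z,\bar t(\bar x))$ be a real atom of $\psi$. By uniform finiteness in o-minimal structures~\cite{vdD98}, the number of boundary points of $\{z\mid\alpha(z,\bar w)\}$ is bounded independently of $\bar w$. So these points are among the values of finitely many $\mathfrak R$-definable functions of $\bar w$. Substitute $\bar t(\bar x)$ for $\bar w$, do this for all real atoms, and add the constant $0$. This gives the functions $g_j(\bar x)$.

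Fix the free variables other than $z$. The values of the $g_j$ at all primary tuples form a finite set, and the truth value of $\psi$ is constant on every interval that avoids this set. This proves the second claim. It also shows that $\exists z\,\psi$ holds iff $\psi$ holds at some point $(g_j(\bar x')+g_k(\bar x''))/2+\varepsilon$ with $\varepsilon\in\{-1,0,1\}$. Substituting these points into the real atoms and quantifying $\bar x',\bar x''$ gives a restricted formula.\qed
\end{proof}

Let $E$ be an auxiliary binary relation on the primary part, ranging over undirected graphs without loops. We say that a sentence $\chi$ \emph{detects all cliques} if, for every $k$, there are states in $\K$ with arbitrarily large $n$, and interpretations of the auxiliary symbols other than $E$, under which $\chi$ holds exactly for the graphs $E$ that have a $k$-clique.

\begin{lemma}\label{lem:clique}
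If $F$ is eliminable, then no sentence of $\Lg(F)$ detects all cliques.
\end{lemma}

\begin{proof}
Such a sentence would have a restricted first-order equivalent. Fix the state and all auxiliary symbols except $E$, and unfold the primary quantifiers. The result is a Boolean circuit of unbounded fan-in in the edges of $E$, of depth at most $d$ and size at most $n^q$, where $d$ and $q$ depend only on the sentence. By Rossman's theorem~\cite{Ros08}, for fixed $d$ and $k$, circuits of depth $d$ for the $k$-clique problem have size $\omega(n^{k/4})$. For $k$ large in terms of $q$ this is a contradiction.\qed
\end{proof}

\subsection{Compression}

Fix an arity $a\ge1$. Let $N$ be the least prime greater than $n^a$ and let $L=\lceil\log N\rceil$. Then $N\le2n^a$ and $2^{L-1}<N<2^L$, and both numbers are definable. We regard $a$-ary relations on the primary part as subsets of $\Z_N$, ordered lexicographically by their characteristic strings.

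\begin{definition}
Let $G$ be a set of subsets of $\Z_N$. A \emph{net} for $G$ is a sequence $A_0,\dots,A_{L-1}$ of subsets of $\Z_N$ such that, for each $i$,
\begin{itemize}
\item $|A_i|\le L^2N/2^i$, and
\item if $X,Y\in G$ and $|X\triangle Y|\ge2^i$, then every translate $A_i+u$ meets $X\triangle Y$.
\end{itemize}
\end{definition}

We obtain nets from the usual combination of pairwise independence and expander walks~\cite{Gol97}. That short walks on these expanders can be followed in constant depth is also known~\cite{GV04}.

\begin{lemma}\label{lem:net}
For every $c$ there is a first-order formula $\nu(i,x,\bar s)$ of arithmetic with the following property. If $n$ is sufficiently large and $|G|\le n^c$, then for some primary tuple $\bar s$ the sets $A_i=\{x\mid\nu(i,x,\bar s)\}$ form a net for $G$.
\end{lemma}

\begin{proof}
Put $A_i=\Z_N$ for $i\le3$. For $4\le i<L$ let $m_i=\lceil16N/2^i\rceil$, so that $m_i\le N$ and $m_i\le17N/2^i$. For $v=(\alpha,\beta)\in\Z_N^2$ let
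\[H_i(v)=\{\alpha j+\beta\mid0\le j<m_i\}.\]
For random $v$ the $m_i$ points listed are uniform and pairwise independent. If $|W|\ge2^i$, the expected number of them in $W$ is at least $16$. By Chebyshev's inequality, $H_i(v)$ misses $W$ for at most a fraction $1/16$ of all $v$.

The Margulis--Gabber--Galil graph on $\Z_N^2$ is $8$-regular, and its edges are given by eight fixed affine maps with integer coefficients. Its non-trivial eigenvalues have absolute value at most $5\sqrt2$. Hence a random walk $v_0,\dots,v_t$ stays inside a set of density at most $1/16$ with probability at most $(1/16+5\sqrt2/8)^t\le0.95^t$; see \cite[Theorems~3.6 and~8.2]{HLW06}.

Take $t=28(c+1)L$ and $A_i=\bigcup_{j\le t}H_i(v_j)$. We need $A_i$ to meet $(X\triangle Y)-u$ for at most $LNn^{2c}\le2^{(2c+2)L}$ choices of $i,u,X,Y$. Since $0.95^{14}<1/2$, some walk succeeds for all of them. For large $n$ we have $17(t+1)\le L^2$, which gives the bound on $|A_i|$.

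The walk is described by $v_0$ and $t$ edge labels. These take $O(\log n)$ bits and fit into a tuple $\bar s$ of fixed length. The vertex $v_j$ is computable from $\bar s$, $j$ and $N$ in space logarithmic in the length of this input. Indeed, the integer vector obtained by applying the first $j$ affine maps to $v_0$ can be computed modulo each small prime, converted to binary, and reduced modulo $N$. By \textbf{A2}, $v_j$ is definable, and hence so is $A_i$.\qed
\end{proof}

We now describe a member $X$ of $G$ by predicting it from a sparse sample and recording the errors of the prediction on a denser sample. Given sets $A_0,\dots,A_{L-1}$ and a pair $u=(u_0,u_1)\in\Z_N^2$, put
\[C_i=A_i+u_{i\bmod2}\quad(i<L),\qquad C_L=\emptyset.\]
For $X\in G$ and $i<L$, let $Z_i(X)$ be the least member of $G$ that agrees with $X$ on $C_{i+1}$. Define
\[D_u(X)=\{(i,x)\mid i<L\text{ and }x\in C_i\cap(X\triangle Z_i(X))\}.\]

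\begin{lemma}\label{lem:compress}
Let $A_0,\dots,A_{L-1}$ be a net for $G$. Then $D_u$ is injective on $G$ for every $u$, and for every $X\in G$ there is a $u$ with $|D_u(X)|\le2L^3$.
\end{lemma}

\begin{proof}
Let $D_u(X)=D_u(Y)$. The sets $X$ and $Y$ agree on $C_L$. If they agree on $C_{i+1}$, then $Z_i(X)=Z_i(Y)$. They differ from this set at the same points of $C_i$, so they agree on $C_i$. By downward induction they agree on $C_0$. Since $C_0$ meets every non-empty difference of members of $G$, we get $X=Y$.

Now fix $X$ and choose $u$ at random. Since $X$ and $Z_i(X)$ agree on $C_{i+1}$, we have $|X\triangle Z_i(X)|<2^{i+1}$; for $i=L-1$ this holds because $N<2^L$. The set $Z_i(X)$ does not depend on $u_{i\bmod2}$. So, given $Z_i(X)$, the set $C_i$ is a uniformly random translate of $A_i$, and the expected size of $C_i\cap(X\triangle Z_i(X))$ is at most $2^{i+1}|A_i|/N\le2L^2$. Summing over $i$ proves the second claim.\qed
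\end{proof}

Call $X$ \emph{$u$-short} if $|D_u(X)|\le2L^3$. In that case write the numbers $iN+x+1$, for $(i,x)\in D_u(X)$, in increasing order with $2L$ bits each, and pad with zeros. This gives a string $w_u(X)$ of length $\ell=4L^4$ that determines $D_u(X)$.

Decoding $w_u(X)$ would take $L$ successive rounds, but we shall only encode, and the sets $Z_i(X)$ are obtained from $X$ independently of one another. If $G$ is a definable subset of $F(S)$, then two quantifiers over $F$ express $(i,x)\in D_u(X)$: there is a $Z\in G$ that agrees with $X$ on $C_{i+1}$, is least among all such members of $G$, and differs from $X$ at the point $x\in C_i$. By \textbf{A1}, shortness and the bits of $w_u(X)$ are then defined by fixed formulae of $\Lg(F)$ in terms of $X$, $u$, the sets $A_i$ and the definition of $G$.

\subsection{Branching and Names}

\begin{lemma}\label{lem:branching}
Let $F$ be an eliminable family of $a$-ary relations on the primary part. Then there is a $c$ such that $|F(S)|\le n^c$ for all $S\in\K$.
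\end{lemma}

\begin{proof}
Besides $E$, take auxiliary symbols that code two $a$-ary relations $P$ and $Q$, sets $A_0,\dots,A_{L-1}$, a pair $u$, a number $k<n$, and the matrix of an affine map $H\colon\mathbb F_2^\ell\to\mathbb F_2^\ell$. Let $G=\{X\in F(S)\mid X\cap P=Q\}$ and $\lambda=\lceil\log n\rceil$. Let $\chi$ say:
\begin{quote}
there is a $u$-short $X\in G$ such that the first $k$ blocks of $\lambda$ bits in $H(w_u(X))$ are the binary expansions of $k$ pairwise adjacent vertices of $E$.
\end{quote}
Each bit of $H(w_u(X))$ is a parity of at most $\ell+1$ bits and is definable by \textbf{A1}. Thus $\chi$ is one sentence of $\Lg(F)$, the same for all values of $k$. We show that it detects all cliques if $|F(S)|$ has no polynomial bound. By Lemma~\ref{lem:clique} this suffices.

Fix $k$ and put $c=2a+2k+1$. Since $|F(S)|\le2^{n^a}$, the absence of a polynomial bound gives states with arbitrarily large $n$ and $|F(S)|\ge n^c$. In such a state, fix the membership of one tuple after another, each time keeping the larger part of the remaining set of relations. Stop as soon as fewer than $2n^c$ remain. This yields $P$ and $Q$ with
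\[n^c\le|G|<2n^c\le n^{c+1}.\]
For large $n$, Lemma~\ref{lem:net} provides a net for $G$, which we take as $A_0,\dots,A_{L-1}$. By Lemma~\ref{lem:compress} there is a $u$ for which at least $|G|/N^2$ members of $G$ are $u$-short. Their codes form a set $W\subseteq\mathbb F_2^\ell$ with
\[|W|\ \ge\ \frac{n^c}{4n^{2a}}\ =\ \frac{n^{2k+1}}4\ >\ (2n)^{2k}\ \ge\ 2^{2k\lambda}\]
for large $n$. Also $k<n$ and $k\lambda\le\ell$ for large $n$.

The values of a random affine map $\mathbb F_2^\ell\to\mathbb F_2^{k\lambda}$ are uniform and pairwise independent. By Chebyshev's inequality, the image of $W$ misses a given point with probability at most $2^{k\lambda}/|W|<2^{-k\lambda}$. So some affine map sends $W$ onto $\mathbb F_2^{k\lambda}$. Use it for the first $k\lambda$ coordinates of $H$. Then every $k$-tuple of vertices arises from some $u$-short $X\in G$. None of these choices depends on $E$, and $\chi$ holds iff $E$ has a $k$-clique.\qed
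\end{proof}

To name the members of $F(S)$ we use the compression a second time. We follow it by reduction modulo a prime, as in the descriptions of members of sparse sets in~\cite{BFL01}.

\begin{theorem}\label{thm:finite}
Over a numbered class, every eliminable family of relations on the primary part is parametric. In particular, a transition system over a numbered class of finite states has first-order preconditions iff it is defined by a choice-first rule of the same signature.
\end{theorem}

\begin{proof}
Let $F$ be eliminable. Take $c$ from Lemma~\ref{lem:branching} and $\nu$ from Lemma~\ref{lem:net}, and let $G=F(S)$. We read $w_u(X)$ as a number below $2^\ell$. Say that $X\in F(S)$ \emph{matches} a tuple $\bar p=(\bar s,u,m,e)$, where $e<m<n^{c+1}$, if $X$ is $u$-short and
\[w_u(X)\equiv e\pmod m,\]
both with respect to the sets $A_i=\{x\mid\nu(i,x,\bar s)\}$. The tuple $\bar p$ consists of a fixed number of primary elements. By \textbf{A2}, matching is expressed by a formula of $\Lg(F)$ in which only $X$ and $\bar p$ are free.

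Let $n$ be large and $X\in F(S)$. Choose $\bar s$ so that the $A_i$ form a net for $F(S)$, and $u$ so that $X$ is $u$-short. For every other $u$-short $Y\in F(S)$, the difference $w_u(X)-w_u(Y)$ is non-zero by Lemma~\ref{lem:compress}, and has fewer than $\ell$ prime factors. So one of the first $\ell n^c+1$ primes divides none of these differences. Call it $m$; for large $n$ it is less than $n^{c+1}$. With $e=w_u(X)\bmod m$, the relation $X$ is the only member of $F(S)$ that matches $\bar p$. Hence $X$ is defined with parameters $\bar p$ by a first-order equivalent of
\[\exists Y{\in}F\,\bigl(Y\text{ matches }\bar p\ \wedge\ Y(\bar x)\bigr).\]
For the finitely many remaining values of $n$, a relation has boundedly many tuples and is defined by listing them as parameters. By Lemma~\ref{lem:basic}(b), $F$ is parametric. The statement on transition systems follows from Lemmas~\ref{lem:basic}(a) and~\ref{lem:translate}.\qed
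\end{proof}

A designer of an ASM is free to enrich the static part of the states. The next theorem says exactly how much this can help on finite states. It does not assume that the given states are ordered.

\begin{theorem}\label{thm:poly}
Let $\delta$ be a transition system over any class of finite states. The following are equivalent.
\begin{description}
\item[(a)] There is a $c$ such that $|\delta(S)|\le|S|^c$ for all states $S$.
\item[(b)] One can add finitely many static symbols, and interpret them in each state, so that $\delta$ is defined by a choice-first rule.
\item[(c)] One can add finitely many static symbols, and interpret them in each state, so that $\delta$ has first-order preconditions.
\end{description}
\end{theorem}

\begin{proof}
Given (a), index the successors of $S$ by $c$-tuples. Add a relation for the indices in use, and relations that list the graphs of the dynamic functions for each index. Then $F_\delta$ is parametric, which gives (b). By Lemmas~\ref{lem:basic} and~\ref{lem:translate}, (b) implies (c). Given (c), add in each state a linear order with its arithmetic. First-order preconditions persist, since the new symbols may be treated as auxiliary ones. Now Lemma~\ref{lem:branching} gives (a).\qed
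\end{proof}

\section{Unbounded Choice}\label{sec:real}

Let $\K$ be a numbered class of metafinite states. We now allow dynamic bridge functions, so a state may have uncountably many successors. We code a successor by a single bridge function $y$ of some arity $b$, which records the values of the dynamic bridge functions and, by values $0$ and $1$, the graphs of the other dynamic functions. Thus we consider families $F$ with $F(S)\subseteq\R^{n^b}$, whose coordinates are indexed by primary $b$-tuples.

If $F$ is eliminable, then membership in $F$ is first-order. Unfolding the primary quantifiers shows that each $F(S)$ is definable in $\mathfrak R$ with parameters. We use the following facts on such definable sets~\cite[Chapters~3 and~4]{vdD98}. Each is a finite disjoint union of cells, and its dimension is the largest dimension of these cells. A cell of dimension $e$ is mapped bijectively onto an open subset of $\R^e$ by the projection to some $e$ coordinates. For a cell $C$, the set $\overline C\setminus C$ has smaller dimension than $C$, where the empty set has dimension $-\infty$. A discrete definable set is finite.

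\begin{lemma}\label{lem:dimension}
If $F$ is eliminable, then there is a $d$ such that $\dim F(S)\le d$ for all $S\in\K$.
\end{lemma}

\begin{proof}
Besides $E$, take auxiliary symbols for a number $k<n$, a sequence of coordinates $\bar\imath_0,\dots,\bar\imath_{k-1}$ (coded as a relation) and a binary bridge function $h$. Say that $y$ \emph{selects $v$ at $j$} if $y(\bar\imath_j)=h(j,v)$. Let $\chi$ say that there is a $y\in F$ which selects a vertex at each $j<k$, and for which vertices selected at different $j<k$ are always adjacent in $E$.

Suppose that the dimensions are unbounded, and fix $k$. Since $\dim F(S)\le n^b$, there are states with arbitrarily large $n$ and $\dim F(S)\ge k$. In such a state, the projection of $F(S)$ to some coordinates $\bar\imath_0,\dots,\bar\imath_{k-1}$ contains an open box. Let $h(j,0),\dots,h(j,n-1)$ be distinct points in its $j$-th side. Then each $y$ selects at most one vertex at each $j$, and every $k$-tuple of vertices is selected by some $y\in F(S)$. So $\chi$ detects all cliques, contrary to Lemma~\ref{lem:clique}.\qed
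\end{proof}

Fix such a $d$. A point $y$ of a set $Y\subseteq\R^{n^b}$ is \emph{pinned} in $Y$ if there are $d$ coordinates, not necessarily distinct, such that $y$ is isolated among the points of $Y$ that agree with it on these coordinates. Even a set of dimension one can have points that are not pinned; an example is the origin in the union of more than $d$ coordinate axes. Let $Y'$ be the set of points of $Y$ that are not pinned.

\begin{lemma}\label{lem:pinned}
If $Y$ is non-empty and definable and $\dim Y\le d$, then $\dim Y'<\dim Y$.
\end{lemma}

\begin{proof}
Partition $Y$ into cells. Suppose that $y$ lies in the cell $C$ and in the closure of no other cell. Then $Y$ coincides with $C$ near $y$. Some projection to at most $d$ coordinates is injective on $C$, so $y$ is pinned. Hence $Y'$ is contained in the union of the sets $\overline C\setminus C$, which has smaller dimension than $Y$.\qed
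\end{proof}

We can now reduce real-valued updates to Theorem~\ref{thm:finite}. Recall from Remark~\ref{rem:description} that a choice-first rule may give a real value by a definite description.

\begin{theorem}\label{thm:real}
Let $\K$ be a numbered class of metafinite states, so that the secondary part is a fixed, static o-minimal expansion of the real field. A transition system over $\K$ has first-order preconditions iff it is defined by a choice-first rule of the same signature.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:basic}(a) and~\ref{lem:translate} it suffices to show that an eliminable family $F$ as above is parametric. Take $d$ from Lemma~\ref{lem:dimension}, and put $F_0=F$ and $F_{j+1}(S)=F_j(S)'$. Being pinned is expressed by quantifying $d$ coordinates, a real $\varepsilon>0$ and one more member of the family. Hence each $F_j$ is an $\Lg(F)$-definable subfamily of $F$. By Lemma~\ref{lem:pinned}, $F_{d+1}(S)$ is empty. So every $y\in F(S)$ is pinned in $F_j(S)$ for some $j\le d$.

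Fix $j$. Let $\K^+$ consist of all expansions $S^+$ of states $S\in\K$ by static constants for $d$ coordinates $\bar\imath_1,\dots,\bar\imath_d$ and by nullary bridge functions $z_1,\dots,z_d$. This class is numbered. Let $G(S^+)$ be the set of isolated points of
\[\{y\in F_j(S)\mid y(\bar\imath_1)=z_1,\dots,y(\bar\imath_d)=z_d\}.\]
It is discrete and definable, hence finite. The new symbols can be treated as auxiliary symbols for $\K$, so $G$ is eliminable over $\K^+$ by Lemma~\ref{lem:basic}(c).

For each coordinate $\bar\imath$, the formula $\exists y{\in}G\,(y(\bar\imath)=z)$ defines a finite set of reals. Apply Lemma~\ref{lem:collapse} to its first-order equivalent. We obtain definable functions $g_1,\dots,g_m$ of primary tuples such that every entry of every $y\in G(S^+)$ is a value of one of them. Let $\hat y$ be the list of relations
\[\hat y_k=\{(\bar\imath,\bar x)\mid y(\bar\imath)=g_k(\bar x)\}\qquad(1\le k\le m).\]
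Then $y$ and $\hat y$ are first-order definable from each other. The lists $\hat y$ form an eliminable family of relations on the primary part, which is parametric over $\K^+$ by Theorem~\ref{thm:finite}. So $G$ is parametric over $\K^+$.

Regard the new constants as further parameters. Then one first-order $\Upsilon$-formula defines, with parameters, every point that is pinned in $F_j(S)$, for all $S\in\K$. The $d+1$ formulae obtained for $j=0,\dots,d$ cover all members of $F$, and Lemma~\ref{lem:basic}(b) completes the proof.\qed
\end{proof}

\section{Conclusion}\label{sec:concl}

St\"ark and Nanchen left \textbf{choose} out of their logic because of difficulties with consistency, and the update set variables of~\cite{FSTW16} make the missing notions expressible. Our results show which rules then still admit a reduction to first-order logic. In each of the three settings considered, and for specifications with auxiliary symbols, they are the rules whose choices can all be replaced by the choice of one tuple before the parallel work begins. Over the countable models of a recursively enumerable theory without finite models, no other method gives a complete proof system for the one-step logic of any further rule.

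Several cases remain open. On finite states without arithmetic, Theorem~\ref{thm:poly} bounds the number of successors, but our names use the numbering, and we do not know whether first-order preconditions always give a choice-first rule in the original signature. We have not treated dynamic functions on the secondary part, or secondary parts other than o-minimal expansions of the real field. Finally, it would be interesting to know which rules have a complete one-step logic when states of every cardinality are admitted.

\end{document}
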